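# ON THE PRICE IN SPARSITY OF CONTROLLING GROWTH IN CHOLESKY FACTORIZATION OF KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholesky factors $PKP^T=LDL^T$, with $D$ diagonal and indefinite, are studied for sparse nonsingular matrices $K=\left(\begin{smallmatrix}H&A^T\\A&-G\end{smallmatrix}\right)$ in which $H$ is positive definite and $G$ is positive semidefinite of order $m$. When $G$ is small or zero, an ordering chosen for sparsity may give very large factors, or none. The ordering that forms the normal matrix $S=G+AH^{-1}A^T$ may give dense ones.

It is shown that *every* ordering can be repaired by postponing some pivots from the second block. Storage and work for the factorization increase by at most absolute constant factors. In the resulting growth bound, $\|G^{-1}\|$ is replaced by $4m^2\|S^{-1}\|$, although $K$ is not perturbed and no $2\times2$ pivots are used. For diagonal $H$, the relative error of the computed solution in an energy norm is at most a polynomial in the dimension times $\kappa_2(S)$ times the unit round-off, provided that this product is small. An example shows that both $\kappa_2(S)$ and a power of $m$ must appear in the growth bound. The repair is a deterministic polynomial-time procedure. It uses the numerical values of $K$ and is analyzed in exact arithmetic.

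**Key words.** symmetric quasidefinite systems, saddle-point systems, static ordering, elimination tree, element growth, dense columns

**AMS subject classifications.** 65F05, 65F50, 65G50, 90C51

## 1. Introduction.

By a *KKT matrix* we mean a symmetric matrix of order $N=n+m$ that can be symmetrically permuted to the form

$$K=\begin{pmatrix}H&A^T\\A&-G\end{pmatrix},\tag{1.1}$$

where $H\in\mathbb R^{n\times n}$ is positive definite, $G\in\mathbb R^{m\times m}$ is positive semidefinite, and $S\equiv G+AH^{-1}A^T$ is nonsingular. The indices of $H$ are called *primal* and those of $G$ *dual*. A factorization $PKP^T=LDL^T$ with $L$ unit lower triangular and $D$ diagonal will be called a Cholesky factorization.

If $G$ is also positive definite, then $K$ is *quasidefinite* and the factors exist for all $P$ [Van95]. Building on [GV79], Gill, Saunders, and Shinnerl [GSS96] showed that $\|\,|L||D||L^T|\,\|_F\le N(1+\omega(K))\|K\|$ in this case, where

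$$\omega(K)\equiv\frac{\max\{\|A^TG^{-1}A\|,\ \|AH^{-1}A^T\|\}}{\|K\|}.\tag{1.2}$$

The term with $G^{-1}$ can be avoided by taking all primal pivots first, but one dense column in $A$ then makes $L$ dense. We ask how much sparsity must really be given up to remove that term.

It is not enough to avoid zero pivots. Let $H=I$ and $G=0$, and let $A$ be the $m\times(m+1)$ matrix

$$A=\begin{pmatrix}1&2&&\\&\ddots&\ddots&\\&&1&2\end{pmatrix},\tag{1.3}$$

for which $\kappa_2(S)<9$. Write $x_j$ for the primal indices and $y_j$ for the dual ones. The ordering $x_1,y_1,x_2,y_2,\dots$ has no fill and no zero pivots, but its primal pivots are $1,5,21,\dots,(4^{m+1}-1)/3$. If each $y_j$ is moved just behind $x_{j+1}$, every pivot has magnitude between 1 and 5, and no column of $L$ has more than three entries.

We show that a repair of this kind always exists. Let $\operatorname{width}(P)$, $\operatorname{nz}(P)$, and $\operatorname{ops}(P)$ be the maximum, the sum, and the sum of squares of the column counts of $L$, as predicted by symbolic factorization. For $\mu>0$, define a positive vector $w$ by

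$$w_x^2\equiv H_{xx}+\|a_x\|^2/\mu\quad(x\text{ primal}),\qquad w_y^2\equiv S_{yy}\quad(y\text{ dual}),\tag{1.4}$$

where $a_x$ is a column of $A$. These are the diagonals of $H+A^TG^{-1}A$ and $G+AH^{-1}A^T$, except that $G^{-1}$ has become $\mu^{-1}I$.

THEOREM 1.1. *Let $K$ be a KKT matrix, let $P$ be any ordering, and put $\mu=\lambda_{\min}(S)/(4m^2)$. There is an ordering $P'$, obtained from $P$ by postponing dual indices, for which the Cholesky factors exist and satisfy*

$$|L||D||L^T|\le4N\,ww^T,$$

*and for which*

$$\operatorname{width}(P')\le3\operatorname{width}(P),\qquad\operatorname{nz}(P')\le15\operatorname{nz}(P),\qquad\operatorname{ops}(P')\le63\operatorname{ops}(P).$$

Nothing is assumed about the sparsity pattern, and $P$ may be the best ordering for that pattern.

Several static orderings for (1.1) are already known. Vanderbei [Van95] defers zero pivots in tiers. Tůma [Tum02] and de Niet and Wubs [NW09] treat a class in which $A$ has at most two nonzeros per column, and the latter authors prove a growth bound for it. Bridson [Bri07] places every dual index after all of its primal neighbors (see also [Sco09]); a dense column then gives a dense factor. Lungten, Schilders, and Scott [LSS18] fix $1\times1$ and $2\times2$ pivots in advance and prove existence under additional conditions on the matrix.

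Solomonik [Sol25] obtains $LDL^T$ algorithms over any field whose cost is governed by treewidth. He uses $2\times2$ pivots and leaves stability open. Shah and Urschel [SU26] show that row permutations giving polynomial growth exist for dense $LU$ factorization. We know of no earlier result for general $A$ that bounds both fill and growth for a Cholesky factorization of (1.1) with $G=0$.

**1.1. Notation.** Unmarked norms are 2-norms, $|\cdot|$ and $\le$ act componentwise, and $\preceq$ is the semidefinite order. In componentwise bounds, $w$ is listed in pivot order. We also use the following symbols.

- $\mathcal X$ and $\mathcal Y$ are the sets of primal and dual indices, both nonempty. Subscripts by sets denote submatrices.
- $s\equiv\lambda_{\min}(S)$, and $\mathbf u$ is the unit round-off.
- A *prefix* of an ordering is the set $\mathcal R$ of its first $k$ indices, for some $k$. We write $\mathcal I=\mathcal R\cap\mathcal X$ and $\mathcal J=\mathcal R\cap\mathcal Y$.
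- *The graph* is a fixed undirected graph on the indices that has an edge for every off-diagonal nonzero of $K$. It may have other edges. For a set $\mathcal T$, $\partial\mathcal T$ consists of the vertices outside $\mathcal T$ that have a neighbor in $\mathcal T$.

## 2. Connection with the normal equations.

For $\mathcal I\subseteq\mathcal X$, define the partial normal matrix

$$S(\mathcal I)\equiv G+A_{\mathcal{YI}}H_{\mathcal{II}}^{-1}A_{\mathcal{YI}}^T.$$

If $\mathcal I_1\subseteq\mathcal X$ is disjoint from $\mathcal I$, block inversion gives

$$S(\mathcal I\cup\mathcal I_1)-S(\mathcal I)=\tilde A\tilde H^{-1}\tilde A^T,\qquad\tilde A=A_{\mathcal{YI}_1}-A_{\mathcal{YI}}H_{\mathcal{II}}^{-1}H_{\mathcal{II}_1},\tag{2.1}$$

where $\tilde H=H_{\mathcal I_1\mathcal I_1}-H_{\mathcal I_1\mathcal I}H_{\mathcal{II}}^{-1}H_{\mathcal{II}_1}$ is positive definite. Thus $S(\mathcal I)$ increases with $\mathcal I$, from $G$ to $S$. In particular $a_xa_x^T/H_{xx}\preceq S$, and therefore

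$$|K|\le ww^T,\qquad w_x^2\le(1+\|S\|/\mu)H_{xx}.\tag{2.2}$$

We call an ordering *$\mu$-safe* if $S(\mathcal I)_{\mathcal{JJ}}\succeq\mu I$ for every prefix. When $G\succeq\mu I$, all orderings are $\mu$-safe. The next argument shows that this consequence of regularization is enough to bound the factors.

Let $\mathcal R$ be a prefix of a $\mu$-safe ordering. Put $\Omega_{\mathcal R}\equiv\operatorname{diag}(H_{\mathcal{II}},S(\mathcal I)_{\mathcal{JJ}})$, a scaling familiar from block preconditioning [MGW00]. The matrix $B=S(\mathcal I)_{\mathcal{JJ}}^{-1/2}A_{\mathcal{JI}}H_{\mathcal{II}}^{-1/2}$ has norm at most 1, and

$$\Omega_{\mathcal R}^{1/2}K_{\mathcal{RR}}^{-1}\Omega_{\mathcal R}^{1/2}=\begin{pmatrix}I&B^T\\B&BB^T-I\end{pmatrix}^{-1}=\begin{pmatrix}I&0\\0&0\end{pmatrix}-\begin{pmatrix}B^T\\-I\end{pmatrix}\begin{pmatrix}B&-I\end{pmatrix}.$$

This is a difference of positive semidefinite matrices of norm at most 2. Hence

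$$\|\Omega_{\mathcal R}^{1/2}K_{\mathcal{RR}}^{-1}\Omega_{\mathcal R}^{1/2}\|\le2.\tag{2.3}$$

Moreover, every index $v$ satisfies

$$\|\Omega_{\mathcal R}^{-1/2}K_{\mathcal Rv}\|\le w_v.\tag{2.4}$$

To see this for a primal index $x$, note that the square of the left side is

$$H_{x\mathcal I}H_{\mathcal{II}}^{-1}H_{\mathcal Ix}+A_{\mathcal Jx}^TS(\mathcal I)_{\mathcal{JJ}}^{-1}A_{\mathcal Jx}\le H_{xx}+\|a_x\|^2/\mu.$$

For a dual index $y$ it is $A_{y\mathcal I}H_{\mathcal{II}}^{-1}A_{y\mathcal I}^T+G_{y\mathcal J}S(\mathcal I)_{\mathcal{JJ}}^{-1}G_{\mathcal Jy}$. The second term is at most $G_{yy}$, because $(G_{y\mathcal J}q)^2\le G_{yy}\,q^TS(\mathcal I)_{\mathcal{JJ}}q$ for all $q$. The sum is therefore at most $S(\mathcal I)_{yy}\le S_{yy}$.

Since $\det K_{\mathcal{RR}}=(-1)^{|\mathcal J|}\det\Omega_{\mathcal R}$, the Cholesky factors exist, with positive primal pivots and negative dual pivots. If $\ell_j$ is the $j$th column of $L$ and $\mathcal R$ is the prefix of length $k$, then

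$$\sum_{j\le k}D_{jj}\ell_j\ell_j^T=K_{:\mathcal R}K_{\mathcal{RR}}^{-1}K_{\mathcal R:}.\tag{2.5}$$

By (2.3)–(2.4), each partial sum is bounded componentwise by $2ww^T$. Each term is thus bounded by $4ww^T$, and we have the following.

RESULT 2.1. *For a $\mu$-safe ordering of a KKT matrix, the Cholesky factors exist, $|D_{vv}|\le4w_v^2$ for every $v$, and $|L||D||L^T|\le4Nww^T$.*

## 3. When a pivot should be postponed.

In this section and the next, the indices are numbered $1,\dots,N$ in the given order $P$. We fix $\mu$ with $0<\mu<s/(2m)$ and define

$$\beta\equiv\frac{\log(s/\mu)}{\log\bigl(s/(2m\mu)\bigr)}>1.\tag{3.1}$$

**3.1. The elimination tree.** We need some standard facts [Liu90]. Let $\mathcal T_v$ be the connected component containing $v$ in the subgraph induced by $\{1,\dots,v\}$. Below the diagonal, column $v$ of $L$ has the structure $\partial\mathcal T_v$, so its count is

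$$c_v=1+|\partial\mathcal T_v|.\tag{3.2}$$

The *parent* of $v$ is the smallest member of $\partial\mathcal T_v$. If there is none, $v$ is a root. In the resulting forest, $\mathcal T_v$ consists of $v$ and its descendants, and every member of $\partial\mathcal T_v$ is an ancestor of $v$. If $v'$ is the parent of $v$, then $c_v\le c_{v'}+1$.

**3.2. A backward sweep.** Multifrontal codes delay a pivot when they reach it and find it unacceptable [DR83]. We work from the other end of the ordering. For a set $\mathcal R=\mathcal I\cup\mathcal J$, let

$$Z\equiv\bigl(S(\mathcal I)_{\mathcal{JJ}}+\mu I\bigr)^{-1}.$$

In the following algorithm, $Z$ always refers to the current $\mathcal R$.

ALGORITHM 3.1. Start with $\mathcal R=\{1,\dots,N\}$ and $\pi(i)=i$ for all $i$. For $v=N,N-1,\dots,1$, do the following if $v$ is still in $\mathcal R$.

1. Remove $v$ from $\mathcal R$.
2. While some $y\in\mathcal J$ has $Z_{yy}>1/(2m\mu)$, remove one such $y$ from $\mathcal R$ and set $\pi(y)=v$.

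An index $y$ removed in step 2 is said to be *postponed to* $v$. The ordering $P'$ lists the indices by increasing $\pi$, with $v$ ahead of the indices postponed to it.

At the start of each iteration, all diagonals of $Z$ are at most $1/(2m\mu)$. This holds initially because $\|Z\|\le1/s$, and step 2 restores it. Hence $\|Z\|\le\operatorname{trace}Z\le1/(2\mu)$ at those times, so that

$$S(\mathcal I)_{\mathcal{JJ}}\succeq\mu I\quad\text{for}\quad\mathcal R=\{i:\pi(i)\le v\},\qquad v=1,\dots,N.\tag{3.3}$$

Removing a dual index replaces $Z$ by a Schur complement of $Z$, which cannot increase a diagonal. Indices are therefore postponed only to primal indices. It follows that every nonempty prefix of $P'$ is obtained from a set in (3.3) by deleting zero or more dual indices. Such deletions preserve the inequality.

No edge joins $\mathcal T_v$ to the rest of $\{1,\dots,v\}$. Throughout iteration $v$, then, $Z$ is block diagonal with respect to $\mathcal J\cap\mathcal T_v$ and $\mathcal J\setminus\mathcal T_v$. Removals from $\mathcal T_v$ leave the second block unchanged, so step 2 never selects from that block.

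RESULT 3.1. *The ordering $P'$ is $\mu$-safe. If $y$ is postponed to $x$, then $x$ is a primal ancestor of $y$, and at the moment $y$ is selected, column $y$ of $Z$ vanishes outside $\mathcal T_x$.*

**3.3. Counting the postponed pivots.** A subtree of a nonsingular matrix can have nullity no greater than the size of its boundary. Rank arguments of this kind underlie exact methods such as [Sol25]. We need a quantitative version that covers the decisions made at all ancestors of the subtree together.

The count is obtained from a determinant that increases at each selection. That device is used in rank-revealing factorizations [GE96] and in online row sampling [CMP16].

THEOREM 3.1. *Let $\mathcal C$ be a connected set of vertices in the elimination forest, with highest vertex $v$. Let $\mathcal Q$ be the set of postponed indices $y\in\mathcal T_v$ for which $\pi(y)\in\mathcal C$ or $\pi(y)>v$. Then*

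$$|\mathcal Q|\le\beta\rho,\qquad\text{where}\quad\rho\equiv|\mathcal C|+c_v-1.$$

*Proof.* We may assume that $\mathcal Q$ is nonempty. Put

$$\mathcal I_0=(\mathcal T_v\cap\mathcal X)\setminus\mathcal C,\qquad\mathcal Y_0=\mathcal T_v\cap\mathcal Y,\qquad M=S(\mathcal I_0)+\mu I.$$

Let $\tilde M$ be the Schur complement of $M$ onto $\mathcal Y_0$, so that

$$q^T\tilde Mq=\min\{g^TMg:\ g\in\mathbb R^{\mathcal Y},\ g_{\mathcal Y_0}=q\}.\tag{3.4}$$

In particular, $\tilde M\succeq\mu I$.

We first show that $\tilde M$ has few small eigenvalues. Apply (2.1) to $\mathcal I_0$ and $\mathcal I_1=\mathcal X\setminus\mathcal I_0$. An index $x\in\mathcal I_1$ outside $\mathcal C\cup\partial\mathcal T_v$ is not in $\mathcal T_v$ and has no neighbor there, so $\tilde A_{\mathcal Y_0x}=0$. Hence

$$\operatorname{rank}\bigl(S_{\mathcal Y_0\mathcal Y_0}+\mu I-M_{\mathcal Y_0\mathcal Y_0}\bigr)\le|\mathcal C|+|\partial\mathcal T_v\cap\mathcal X|.$$

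Similarly, a dual index $y$ outside $\mathcal T_v\cup\partial\mathcal T_v$ has $G_{\mathcal Y_0y}=0$ and $A_{y\mathcal I_0}=0$, so $M_{\mathcal Y_0y}=0$. Hence

$$\operatorname{rank}\bigl(M_{\mathcal Y_0\mathcal Y_0}-\tilde M\bigr)\le|\partial\mathcal T_v\cap\mathcal Y|.$$

Thus $\tilde M$ differs from $S_{\mathcal Y_0\mathcal Y_0}+\mu I\succeq sI$ by a matrix of rank at most $\rho$. At most $\rho$ of its eigenvalues are less than $s$.

Form $F$ from $\tilde M$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda/s,1\}$. Then

$$0\prec F\preceq I,\qquad sF\preceq\tilde M,\qquad\det F\ge(\mu/s)^\rho.\tag{3.5}$$

List $\mathcal Q$ as $y_1,\dots,y_k$ in order of selection. Let $F_i$ be $F$ with rows and columns $y_1,\dots,y_i$ deleted, and give the empty matrix determinant 1. Consider the moment at which $y=y_i$ is selected, and let $x=\pi(y)$. At that moment $\mathcal I$ consists of all primal indices less than $x$. Let $g$ be column $y$ of the current $Z$, extended by zeros to $\mathcal Y$. Then

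$$g^T(S(\mathcal I)+\mu I)g=g_y=Z_{yy}.$$

We claim that $g^TS(\mathcal I_0)g\le g^TS(\mathcal I)g$. If $x>v$, then $\mathcal I_0\subseteq\mathcal I$ and (2.1) applies. Otherwise $x\in\mathcal C$. All ancestors of $x$ in $\mathcal T_v$ then belong to $\mathcal C$, so no edge joins $\mathcal T_x$ to $\mathcal I_0\setminus\mathcal T_x$. Since $g$ is supported in $\mathcal T_x$, we have

$$g^TS(\mathcal I_0)g=g^TS(\mathcal I_0\cap\mathcal T_x)g.$$

The claim follows because $\mathcal I_0\cap\mathcal T_x\subseteq\mathcal I$.

Now put $q=g_{\mathcal Y_0}$. By (3.4)–(3.5) and the claim, $s\,q^TFq\le g^TMg\le Z_{yy}$. The vector $q$ vanishes at $y_1,\dots,y_{i-1}$, because those indices have already left $\mathcal R$. Cramer's rule and the Cauchy–Schwarz inequality give

$$\frac{\det F_i}{\det F_{i-1}}=(F_{i-1}^{-1})_{yy}\ge\frac{q_y^2}{q^TFq}\ge sZ_{yy}>\frac{s}{2m\mu}.$$

Multiplying these inequalities and using (3.5), we obtain

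$$1\ge\det F_k\ge\Bigl(\frac{s}{2m\mu}\Bigr)^k\Bigl(\frac\mu s\Bigr)^\rho.$$

Taking logarithms gives $k\le\beta\rho$. ∎

## 4. The price in sparsity.

Let $c_i'$ be the count of the column belonging to index $i$ under $P'$. Put $v=\pi(i)$, and let $\mathcal R$ be the prefix of $P'$ ending at $i$. Then $v\in\mathcal R\subseteq\{1,\dots,v\}$ and $i\in\mathcal T_v$. The component of $i$ in the subgraph induced by $\mathcal R$ therefore lies in $\mathcal T_v$, and its boundary lies in $\partial\mathcal T_v\cup(\mathcal T_v\setminus\mathcal R)$.

Every member of $\mathcal T_v\setminus\mathcal R$ has been postponed to $v$ or beyond. Formula (3.2) for $P'$ and Theorem 3.1 with $\mathcal C=\{v\}$ now give

$$c_i'\le(1+\beta)\,c_{\pi(i)}.\tag{4.1}$$

A postponed index may move from a short column to a long one, so we must also limit how often this happens. For $t\ge1$, let $N_t$ and $n_t$ be the numbers of vertices with $c_v\ge t$ and $c_v=t$, respectively. Split the vertices with $c_v\ge t$ into connected components of the elimination forest.

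The highest vertex of each component has count exactly $t$. Indeed, either it is a root and has count 1, or its parent has count at most $t-1$. There are thus at most $n_t$ components. Applying Theorem 3.1 to each, we find that at most $\beta(N_t+(t-1)n_t)$ indices are postponed to vertices of count $t$ or more. For $p\ge1$ it follows that

$$\sum_{y\text{ postponed}}c_{\pi(y)}^p\le\beta\sum_{t\ge1}\bigl(t^p-(t-1)^p\bigr)\bigl(N_t+(t-1)n_t\bigr)\le\beta(1+p)\sum_vc_v^p.$$

Here the terms in $N_t$ sum to $\sum_vc_v^p$, and the others are bounded using $t^p-(t-1)^p\le pt^{p-1}$. Every index that is not postponed has $\pi(i)=i$, so (4.1) yields our main estimate.

THEOREM 4.1. *Let $K$ be a KKT matrix and let $0<\mu<s/(2m)$. From any ordering $P$, Algorithm 3.1 produces a $\mu$-safe ordering $P'$ with $\operatorname{width}(P')\le(1+\beta)\operatorname{width}(P)$ and*

$$\sum_i(c_i')^p\le(1+\beta)^p\bigl(1+(p+1)\beta\bigr)\sum_vc_v^p\qquad(p\ge1).$$

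For any $\theta>0$, the choice

$$\mu=s/(2m)^{1+\theta}\tag{4.2}$$

gives $\beta=1+1/\theta$. Taking $\theta=1$ and $p=1,2$, and using Result 2.1, we obtain Theorem 1.1.

**4.1. Application to quasidefinite matrices.** Let $\mu=s/(4m^2)$. Since $-S^{-1}$ is a block of $K^{-1}$, we have $1/s\le\|K^{-1}\|$. Therefore

$$w_x^2\le\bigl(1+4m^2\kappa_2(K)\bigr)\|K\|,\qquad w_y^2\le\|K\|+\|AH^{-1}A^T\|.$$

If $K$ is quasidefinite, Theorem 1.1 applies also to $-K$, with the two blocks exchanged. We may take the better of the two choices. This turns the maximum in (1.2) into a minimum, at the expense of a term in $\kappa_2(K)$ and a larger polynomial factor.

RESULT 4.1. *If $K$ is quasidefinite, then for every $P$ there is an ordering $P'$ that satisfies the three sparsity bounds of Theorem 1.1 and has*

$$\|\,|L||D||L^T|\,\|_F\le4N^2\bigl(1+\max\{\omega_*(K),\,4N^2\kappa_2(K)\}\bigr)\|K\|,$$

*where*

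$$\omega_*(K)\equiv\frac{\min\{\|A^TG^{-1}A\|,\ \|AH^{-1}A^T\|\}}{\|K\|}.$$

**4.2. The cost of finding the ordering.** Neither $S$ nor $Z$ needs to be formed. Let $K_\mu$ be $K$ with $G$ replaced by $G+\mu I$. This matrix is quasidefinite, so all its principal submatrices are nonsingular. The dual block of the inverse of $(K_\mu)_{\mathcal{RR}}$ is $-Z$.

We maintain the Cholesky factors of $(K_\mu)_{\mathcal{RR}}$ in the order $P$, together with the diagonal of its inverse. By §3.1, these factors fit in the original structure. Initialization takes $O(\operatorname{ops}(P))$ operations, using [ET75] for the diagonal.

In iteration $v$, removing an index $z$ affects only the block $\mathcal R\cap\mathcal T_v$, whose factor has at most $f_v=\sum_{i\in\mathcal T_v}c_i$ entries. One solve gives column $z$ of the inverse, say $g$. The $i$th diagonal of the inverse is then updated by subtracting $g_i^2/g_z$. The factors are updated by a row deletion [DH05], which is a rank-one modification along one path of the tree. The recurrences for this modification [GGMS74, method C1] divide only by the new pivots, and these are nonzero. Each removal, including the next test in step 2, thus costs $O(f_v)$ operations.

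Let $h$ be the largest number of vertices on a path from a leaf to a root, and let $k_v$ be the number of indices postponed to $v$. By Theorem 3.1, the $k_v$ sum to at most $\beta h$ along any path ending at a root. Hence

$$\sum_v(1+k_v)f_v=\sum_ic_i\sum_{v:\,i\in\mathcal T_v}(1+k_v)\le(1+\beta)\,h\operatorname{nz}(P).$$

Also $\operatorname{ops}(P)\le h\operatorname{nz}(P)$, since $c_v\le h$.

RESULT 4.2. *Given $\mu$ with $0<\mu<s/(2m)$, Algorithm 3.1 can be carried out with $O(\beta h\operatorname{nz}(P))$ exact arithmetic operations and $O(\operatorname{nz}(P))$ storage.*

For nested dissection on a regular three-dimensional grid, with $\beta$ fixed, this is $O(N^2)$, the order of one factorization. For a tall tree it can be much more than one factorization.

## 5. The accuracy of computed solutions.

The error bound in [GSS96] assumes that the computed factors are comparable in size to the exact ones. Here we bound the computed factors directly. Number the indices in a $\mu$-safe order. Let $H_1$ be $H$ scaled symmetrically to have unit diagonal, and define

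$$\chi\equiv\|H_1^{-1}\|\,(1+\|S\|/\mu).\tag{5.1}$$

Since $S\succeq\mu I$, we have $\chi\ge2$. With $W=\operatorname{diag}(w)$, (2.2) gives $W^2\preceq\chi\operatorname{diag}(H,\mu I)$. Thus $W_{\mathcal{RR}}^2\preceq\chi\Omega_{\mathcal R}$ for every prefix. Any matrix $E$ with $|E|\le\epsilon ww^T$ therefore satisfies

$$\|\Omega_{\mathcal R}^{-1/2}E_{\mathcal{RR}}\Omega_{\mathcal R}^{-1/2}\|\le\epsilon N\chi,\qquad\|\Omega_{\mathcal R}^{-1/2}E_{\mathcal Rv}\|\le\epsilon\sqrt{N\chi}\,w_v.\tag{5.2}$$

Suppose that $E$ is symmetric and $\epsilon N\chi\le1/4$. By (2.3), the leading blocks of $K+tE$ are nonsingular for $0\le t\le1$, so no pivot changes sign. For $K+E$, inequalities (2.3) and (2.4) hold with right sides $4$ and $\frac54w_v$. The partial sums (2.5) are then bounded by $6.25\,ww^T$, while $|K+E|\le1.25\,ww^T$.

RESULT 5.1. *Let the ordering be $\mu$-safe, and let $E$ be symmetric with $|E|\le ww^T/(4N\chi)$. Exact elimination on $K+E$ gives nonzero pivots with the same signs as for $K$. The $(i,j)$ entry is at most $7.5\,w_iw_j$ in magnitude in every Schur complement, and at most $12.5\,w_iw_j$ in every rank-one term.*

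Now consider the standard model of floating-point arithmetic, without underflow or overflow. If $C$ is the active symmetric matrix at step $k$, the outer-product algorithm computes

$$\hat D_{kk}=C_{kk},\qquad\hat L_{ik}=\mathrm{fl}(C_{ik}/C_{kk}),\qquad C'_{ij}=\mathrm{fl}(C_{ij}-\hat L_{ik}C_{jk})\qquad(i\ge j>k).$$

We measure errors in the norm $\|d\|_\Omega=(d^T\Omega d)^{1/2}$, where $\Omega=\operatorname{diag}(H,S)$.

THEOREM 5.1. *Let a KKT matrix be factorized in this way in a $\mu$-safe order, and suppose that $200N^2\chi\mathbf u\le1$. Then the factorization runs to completion with the correct pivot signs, and $|\hat L||\hat D||\hat L^T|\le13Nww^T$. The solution $\hat d$ of $Kd=r$ computed by substitution satisfies*

$$(K+\Delta K)\hat d=r,\qquad|\Delta K|\le60N^2\mathbf u\,ww^T,\qquad\|d-\hat d\|_\Omega\le120N^3\chi\mathbf u\,\|\hat d\|_\Omega.$$

*Proof.* We show by induction that the results of the first $k$ steps are those of exact elimination on a symmetric matrix $K+E$ with $|E|\le50k\mathbf u\,ww^T$. This is clear for $k=0$. If it holds for $k-1$, Result 5.1 applies. Thus $C_{kk}$ is nonzero with the correct sign, $|C_{ij}|\le7.5\,w_iw_j$, and the numbers $t_{ij}=C_{ik}C_{jk}/C_{kk}$ satisfy $|t_{ij}|\le12.5\,w_iw_j$.

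Write $\hat L_{ik}=(1+\xi_i)C_{ik}/C_{kk}$, and let $\xi'$ and $\xi''$ be the relative errors in the multiplication and the subtraction. For $i\ge j>k$, step $k$ adds to $E_{ij}$ the amount

$$\hat L_{ik}\hat D_{kk}\hat L_{jk}+C'_{ij}-C_{ij}=\xi''C_{ij}+t_{ij}(1+\xi_i)\bigl[(1+\xi_j)-(1+\xi')(1+\xi'')\bigr].$$

The hypothesis implies $\mathbf u\le1/1600$, so this is less than $50\mathbf u\,w_iw_j$ in magnitude. The amount added to $E_{ik}$ is $\xi_iC_{ik}$, which obeys the same bound. This completes the induction. We also have $|\hat L_{ik}\hat D_{kk}\hat L_{jk}|\le12.5(1+\mathbf u)^2w_iw_j\le13\,w_iw_j$.

Substitution solves exactly a triangular system whose entries have relative perturbations of at most $N\mathbf u/(1-N\mathbf u)$ [Hig02, Thm. 8.5]. Two substitutions and one diagonal solve therefore give

$$|\Delta K|\le|E|+\frac{(2N+1)\mathbf u}{1-(2N+1)\mathbf u}\,|\hat L||\hat D||\hat L^T|\le(50N+33N^2)\mathbf u\,ww^T.$$

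Since $N\ge2$, this is at most $60N^2\mathbf u\,ww^T$. Finally, $d-\hat d=K^{-1}\Delta K\hat d$. The last assertion follows from (2.3) and (5.2) with $\mathcal R$ the whole index set. ∎

For diagonal $H$ and the ordering of Theorem 1.1, we have $\chi\le5m^2\kappa_2(S)$. The only condition number in the error bound is then the one that governs the usual bound for the normal equations, although the polynomial factor is larger. This holds however many dense columns $A$ may have.

## 6. Limits on the choice of ordering.

**6.1. Growth that sparsity forces.** Let $m=2^t$ with $t\ge1$, and let $U$ be the orthogonal Haar matrix of order $m$. Its first column is $z=(1,\dots,1)^T/\sqrt m$. It has one further column supported on each dyadic interval of length at least 2. For $0<\epsilon\le1$, take

$$H=I,\qquad G=0,\qquad A=U\operatorname{diag}(1,\epsilon,\dots,\epsilon).\tag{6.1}$$

Then $\|K\|\le2$, $\|S\|=1$, and $\kappa_2(S)=\epsilon^{-2}$.

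Let $P$ take the dual indices first, then the primal indices by increasing size of support, with the index $x_0$ of $z$ last. Each row of $A$ has $t+1$ nonzeros, and any two column supports are nested or disjoint. Hence $\operatorname{width}(P)\le t+2$ and $\operatorname{nz}(P)\le2m(t+2)$.

Now let $P'$ be *any* ordering for which the factors exist, and suppose that $k$ dual indices follow $x_0$. Together with $x_0$ they form a clique in the filled graph. Thus $k\le\operatorname{width}(P')$ and $k^2\le2\operatorname{nz}(P')$. For the prefix that precedes $x_0$,

$$0\prec S(\mathcal I)_{\mathcal{JJ}}\preceq\epsilon^2(I-z_{\mathcal J}z_{\mathcal J}^T),\qquad\|z_{\mathcal J}\|^2=1-k/m.$$

It follows that $k\ge1$, and that the pivot for $x_0$ is

$$1+z_{\mathcal J}^TS(\mathcal I)_{\mathcal{JJ}}^{-1}z_{\mathcal J}\ge1+\epsilon^{-2}\,\frac{m-k}{k}.$$

RESULT 6.1. *For the matrix (6.1), every ordering $P'$ that has Cholesky factors has a primal pivot of size at least*

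$$\kappa_2(S)\left(\frac{m}{\min\{\operatorname{width}(P'),\ \sqrt{2\operatorname{nz}(P')}\}}-1\right).$$

For large $m$, keeping $\operatorname{nz}(P')$ within a constant factor of $\operatorname{nz}(P)$ forces a pivot of order at least $\kappa_2(S)\sqrt{m/\log m}$. Doing the same for the width forces one of order at least $\kappa_2(S)\,m/\log m$.

With the choice (4.2), Result 2.1 and (2.2) bound the primal pivots by $O(m^{1+\theta}\kappa_2(S))H_{xx}$ for any fixed $\theta>0$. The dependence on $\kappa_2(S)$ is therefore optimal. If the width is to be preserved up to a constant factor, the exponent of $m$ cannot be taken below 1.

The term $\omega_*(K)$ in Result 4.1 cannot be omitted either. The matrix $\left(\begin{smallmatrix}\epsilon&1\\1&-\epsilon\end{smallmatrix}\right)$ has condition number 1, and in both orderings its second pivot has magnitude $\epsilon+1/\epsilon$.

**6.2. Dependence on numerical values.** The ordering in Theorem 1.1 cannot be found from the pattern alone. Let $A=(I\ \ e)$ and $G=0$, where $e$ is the vector of ones. For diagonal $H$ the graph is a tree, so some ordering has $O(m)$ nonzeros. When $m$ is large, any ordering with $O(m)$ nonzeros must put some row $i$ ahead of the dense column.

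Take $H=I$ except that $H_{ii}\to\infty$. If the factors exist, the pivot for the dense column is at least $H_{ii}$. Yet $S$ tends to the positive-definite matrix $I-e_ie_i^T+ee^T$, so the corresponding entry of $w$ stays bounded.

## 7. An application to sequences of systems.

One ordering can nevertheless serve many matrices with the same $A$. Suppose that it is $\mu$-safe for blocks $H_0$ and $G_0$, and that $H\preceq\alpha H_0$ and $G\succeq G_0/\alpha$. Each new $S(\mathcal I)$ is then at least $1/\alpha$ times the old one, so the ordering is $(\mu/\alpha)$-safe for $H$ and $G$.

In particular, we may run Algorithm 3.1 with $H_0=I$ and $G_0=0$. The sparsity bounds remain valid because the graph was allowed to have extra edges.

RESULT 7.1. *Let $A$ have full row rank, and fix the graph and an ordering $P$. There is a single ordering $P'$, satisfying the sparsity bounds of Theorem 1.1, that is $\mu$-safe with*

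$$\mu=\frac{\sigma_{\min}(A)^2}{4m^2\|H\|}$$

*for every positive-definite $H$ and positive-semidefinite $G$ whose nonzeros lie in the graph.*

In the regularized barrier systems of [GSS96], $H$ is diagonal and $G=\delta^2I$. Suppose that $\|A\|=1$, $\gamma^2I\preceq H\preceq I$, and $0\le\delta\le1$. For an arbitrary ordering, the growth estimate given there is $\max\{\gamma^{-2},\delta^{-2}\}$. For the ordering of Result 7.1,

$$\max_vw_v^2\le1+\max\{\gamma^{-2},\ 4m^2\kappa_2(A)^2\},$$

and this remains valid at $\delta=0$.

Over a whole barrier run, $H\preceq I$ is maintained only by rescaling the columns of $A$. The ordering may therefore have to be recomputed as the run proceeds, as §6.2 indicates.

## 8. Conclusions.

The analysis in [GSS96] protects all orderings at once, and so it needs both diagonal blocks to be safely definite. We have shown that one definite block is enough, provided that $S$ is well conditioned and a constant factor in storage and work is accepted. The numerical factorization is still Cholesky factorization with a fixed data structure and pivot signs known in advance. Regularization enters only in the auxiliary matrix $K_\mu$ used to choose the ordering.

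These are worst-case results, and we report no experiments. The constants 15 and 63 and the powers of $N$ are not claimed to be sharp. Nor do we claim an advantage in running time over regularization followed by iterative refinement. Rounding errors have been analyzed for the factorization and the solve, but not for Algorithm 3.1. Singular $H$, as arises from unregularized free variables, is not covered unless $G$ is definite and the blocks are exchanged.
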